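# Inlier Rate Estimation from Fewer Matches than a Minimal Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the inlier rate of a set of matches be known before the model is? We answer this question for bounded linear models with $d$ degrees of freedom and $n\le d$ independent matches. The source points are sub-Gaussian with unknown distribution, and the outliers do not concentrate near the true model. Any fixed proportion of the matches may be random outliers with an unknown bounded density. The remaining, structured, outliers must be outweighed by the inliers in an $\ell_1$ sense.

For noiseless inliers, we prove that the minimax error for the inlier rate has order $\sqrt{\log(2d/n)/\log(2d)}$. The upper bound is stable under small inlier noise. Thus $o(d)$ matches can determine the rate even when they reveal neither the model nor whether a given match is an inlier.

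For Gaussian source points we also find the exact worst-case thresholds for this phenomenon. Random outliers aside, the inliers must form more than $1/2$ of the matches, or more than $0.7609\ldots$ if the choice of corrupted matches may depend on their source points.

## 1. Introduction

Robust fitting recovers a model, the matches that obey it, and the fraction of such matches. RANSAC [8] obtains these in that order. Litman, Korman, Bronstein and Avidan [13] proposed to estimate the inlier rate first, without detecting the inliers. Their estimator, however, tests the matches against a net of all transformations, including those near the true one, and their analysis assumes unlimited data. This leaves open whether the rate is really easier to learn than the model.

We show that it is. Consider a linear model with $d$ degrees of freedom, whose minimal sample has $d$ matches. Any $n\le d$ matches with linearly independent source points can be fitted exactly, so the largest consensus set says nothing about the rate. Nevertheless, under the assumptions of Section 3.1 and for noiseless inliers, the rate can be estimated with an error of order

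$$\varepsilon=\sqrt{\frac{\log(2d/n)}{\log(2d)}},\tag{1}$$

and no better. Equivalently, a fixed small accuracy $\delta$ takes $d^{1-\Theta(\delta^2)}$ matches.

To see the idea, imagine running a robust fit and counting the matches within distance $\sigma$ of the result. With few matches the fitted model is useless. But if every operation is polynomial, the expected count is a polynomial in the reciprocal of the sample size, and it can be extrapolated to infinite data. The data support a degree of order $\varepsilon^{-2}$, and the final count alone needs a degree of order $\sigma^{-2}$. The main difficulty is to perform the entire fit within that same degree.

### 1.1. Prior work

**Robust geometric fitting.** RECON [16], MAGSAC [2] and the score of Pritts et al. [15] reduce or remove the dependence on an inlier threshold, but they start from fitted hypotheses. The estimator of [13] minimizes the volume of the set of near-optimal transformations. It is analyzed there for 2D translations with uniform noise and uniform outliers.

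**Estimation from sublinear data.** Dicker [6] and Verzelen and Gassiat [18] estimate the noise variance of an isotropic Gaussian linear model from about $\sqrt d$ samples. Balcan et al. [1] test halfspaces with a similar number. The closest work is by Kong and Valiant [11]. They estimate residual variance from $d^{1-c}$ samples, for arbitrary labels when the covariance is known and for independent noise when it is not. They also treat Gaussian logistic models, and ask about other losses. The inlier rate is the value of a non-convex counting criterion and is not determined by second moments. We allow an unknown source distribution and source-dependent outliers at the same time.

**Thresholds.** The outlier fraction $0.239=1-0.761$ is the breakdown point of $\ell_1$ decoding, found by Dwork, McSherry and Talwar [7]; see also [9]. There it limits one algorithm. We show that with $o(d)$ matches it limits every algorithm.

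**Borrowed tools.** Pairing polynomial approximation with moment matching goes back to [12]; see also [19]. Our extrapolation is the generalized jackknife [17], used for high-dimensional functionals in [10]. Shrinking the error tolerance in stages follows graduated non-convexity [3]. The Hermite calculations in Section 4 follow [4, 5, 14].

### 1.2. Contributions

Our main contribution is an estimator that attains the error (1) under the assumptions of Section 3.1, up to an additive term for inlier noise (Theorem 1). We then prove three lower bounds, all with Gaussian source points. With $o(d)$ matches, the model and the inliers remain hidden (Theorem 2). The error (1) is optimal (Theorem 3). Finally, the thresholds $1/2$ and $0.7609\ldots$ are exact (Theorem 4).

## 2. Method

We describe a fitting procedure that operates on the *distribution* of the matches. Its intermediate models are never available to the estimator. Only its scalar outputs are estimated.

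**Preliminary definitions.** A match is a pair $(x,y)\in\mathbb R^d\times\mathbb R$. If the target is a vector, any one of its coordinates gives a match of this form. The signed error of a model $v\in\mathbb R^d$ is $\xi_v=y-\langle v,x\rangle$. We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_l=(\mathbb E\|Z\|^l)^{1/l}$. Throughout, $1\le n\le d$ and $\varepsilon$ is given by (1).

### 2.1. Polynomial programs

A *program* of length $J$ consists of flags $\iota_s\in\{0,1\}$ and polynomials

$$Q_s(y,a_1,\dots,a_{s-1})=\sum_\mu g_{s,\mu}(y)\,a^\mu,\qquad 1\le s\le J,$$

with bounded measurable coefficients. Write $Q_s[u]$ for the value at $a_j=\langle u_j,x\rangle$. The program defines vectors $u_s$ and an output $\Phi$ by

$$u_0=0,\qquad u_s=\iota_su_{s-1}+\mathbb E\big(x\,Q_s[u]\big)\quad(s<J),\qquad \Phi=\mathbb E\,Q_J[u].\tag{2}$$

We assign a *cost* $K_s$ to each step, starting from $K_0=0$. Define

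$$\deg Q_s=\max_\mu\sum_j\mu_jK_j,\qquad |Q_s|=\sum_\mu\|g_{s,\mu}\|_\infty(4|\mu|)^{|\mu|/2},$$

$$D_s=\max\{K_{s-1},\deg Q_s\},\qquad K_s=D_s+\lceil\log(1+|Q_s|)\rceil+s.\tag{3}$$

The cost of the program is $K=K_J$. Note that $K\ge J$.

> **Algorithm 1: Extrapolation.**
> *Input:* a program and $n$ matches. *Output:* an estimate $\hat\Phi$.
>
> 1. For $i=0,\dots,K$, let $m=(K+i)\lfloor n/(2^{J+1}K)\rfloor$.
> 2. For each $i$, run (2) on disjoint batches, replacing the expectation in step $s$ by an average over $m_s=2^{J-s}m$ matches. Call the output $\hat\Phi_i$.
> 3. Return $\displaystyle\hat\Phi=\sum_{i=0}^K\frac{(-1)^{K-i}(K+i)^K}{i!\,(K-i)!}\,\hat\Phi_i$.

Different runs may reuse the same matches.

### 2.2. Searching for a coarse model

Fix a small $h>0$ and let $\psi(z)=\max\{-1,\min\{1,z/h\}\}$. For a function $\beta:\mathbb R\to[-1,1]$, perform $\lceil h^{-2}\rceil$ steps of

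$$v\leftarrow v+h\,\mathbb E\big[x\big(\psi(\xi_v)-\beta(\langle v,x\rangle)\big)\big],\tag{4}$$

starting at zero. For $\beta=0$ this is gradient descent on a smoothed $\ell_1$ loss. A suitable $\beta$ cancels the pull of the random outliers, so we try every $\beta$ in a finite list.

Candidates are compared through the antisymmetric score

$$\Psi(v,v')=\mathbb E\big[|\langle v-v',x\rangle|\,\big(\tau(\xi_v)-\tau(\xi_{v'})\big)\big],\qquad \tau(z)=(1-|z|/\sqrt h)_+.\tag{5}$$

Section 3.3 replaces the functions in (4) and (5) by polynomials. We denote the resulting candidates by $v^\beta$.

### 2.3. Estimating the inlier rate

Fix $\alpha\in(0,1/2]$ and put

$$\chi(z)=\Big(\frac{\sin z}{z}\Big)^4,\qquad \chi_1(z)=z\chi(z),\qquad \chi_2=1-(1-\chi)^{\lceil1/\alpha\rceil}.$$

A *refinement* of $v$ at scale $\sigma$ is a weighted least squares correction. With

$$H=\mathbb E[xx^\top\chi(\xi_v/\sigma)],\qquad g=\sigma\,\mathbb E[x\,\chi_1(\xi_v/\sigma)],\tag{6}$$

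it is the result of $O(\log(1/\sigma))$ steps of $u\leftarrow u+(g-Hu)/3$, starting at zero.

> **Algorithm 2: Inlier rate estimation.**
> *Input:* $n$ matches and a resolution $\sigma\le\bar\sigma$. *Output:* an estimate $\hat p$.
>
> 1. Estimate all scores $\Psi(v^\beta,v^{\beta'})$ by Algorithm 1. Select the $\beta$ whose smallest estimated score is largest.
> 2. Choose scales $\sigma_{t+1}=\sigma_t^{9/8}$ with $\sigma_0\in(\bar\sigma^{9/8},\bar\sigma]$ and $\sigma_T=\sigma$.
> 3. Form the following program, using the polynomial approximations of Lemma 2. It computes $v_0=v^\beta$. For $t<T$, it computes the refinement $v_{t+1}$ of $v_0+\dots+v_t$ at scale $\sigma_t$. It outputs $\mathbb E\chi_2(\xi_v/\sigma)$ for $v=v_0+\dots+v_T$.
> 4. Apply Algorithm 1 to this program and clip the result to $[0,1]$.

The constants $\bar\sigma$ and $h$ are fixed in the proof of Theorem 1.

## 3. Theoretic Justification

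### 3.1. Generative model for matches

Matches are independent and identically distributed. Each is an inlier, a random outlier or a structured outlier. These unobserved events are denoted by $\mathsf I$, $\mathsf R$ and $\mathsf S$, and the inlier rate is $p^\star=\mathbb P(\mathsf I)$. Let $w$ be the true model and $\xi=\xi_w$. We assume the following.

- **(A1) Scale.** $\|w\|\le1$, and $\|\langle\theta,x\rangle\|_l\le\sqrt l$ for all unit vectors $\theta$ and all $l\ge1$.
- **(A2) Separation.** $|\xi|\le r^\star$ on $\mathsf I$, and $\mathbb P(\mathsf I^c,\ |\xi|\le r)\le Br$ for all $r>0$.
- **(A3) Random outliers.** The event $\mathsf R$ is independent of $x$. Given $\mathsf R$, the target $y$ is independent of $x$ and has a density bounded by $B$.
- **(A4) Dominance.** $\mathbb E[|\langle\theta,x\rangle|(1_{\mathsf I}-1_{\mathsf S})]\ge\kappa>0$ for all unit vectors $\theta$.

The estimator knows only the bounds $\kappa$, $B$ and $r^\star$. Random outliers do not appear in (A4), so the inlier rate may be any positive constant. By (A1), $\kappa\le1$.

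### 3.2. Accuracy of extrapolation

Constants in this subsection are absolute.

**Lemma 1.** *Let $X_1,\dots,X_m$ be i.i.d. in $\mathbb R^d$, with $m\le d$, and let $l\ge2$. Suppose that $\|\langle\theta,X_1\rangle\|_2\le A$ and $\|\langle\theta,X_1\rangle\|_{2l}\le A'$ for all unit $\theta$, where $A\le A'$ and $lA'^2\le\sqrt m\,A^2$. Then, for every $k\le m$,*

$$\Big\|\frac1m\sum_{i\le k}X_i\Big\|_{2l}\le7A\sqrt{d/m}.$$

*Proof.* Put $Y_i=X_i-\mathbb EX_i$, $Z_k=\sum_{i\le k}Y_i$ and $M=\max_k\|Z_k\|_{2l}$. The martingale $\|Z_k\|^2-\mathbb E\|Z_k\|^2$ has increments

$$\|Y_k\|^2-\mathbb E\|Y_k\|^2+2\langle Y_k,Z_{k-1}\rangle,$$

whose $L^l$ norms are at most $8dA'^2+4A'M$. By Burkholder's inequality, the $L^l$ norm of the martingale is at most $l\sqrt m$ times this bound. Since $\mathbb E\|Z_k\|^2\le mdA^2$, we obtain $M^2\le9mdA^2+4mAM$. Hence $M\le6A\sqrt{md}$. Finally, $\|\mathbb EX_1\|\le A$. □

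**Proposition 1.** *There is $c_0>0$ such that, under (A1), Algorithm 1 satisfies $\mathbb E\hat\Phi=\Phi$ and $\operatorname{Var}\hat\Phi\le d^{-1/2}$ for every program of cost $K\le c_0\varepsilon^{-2}$.*

*Proof.* Put $\lambda=d/n$. The hypothesis says that $(2\lambda)^K\le(2d)^{c_0}$. For small $c_0$, the batches are therefore nonempty, and

$$d/m_s\le2^{s+2}\lambda,\qquad e^{8K}\le\sqrt{m_s}.\tag{7}$$

Consider one empirical run, with vectors $\hat u_s$. For $0\le s<J$, let $F_s(u_1,\dots,u_s)$ be its expected output when continued from the given vectors.

*Bias.* Give the coordinates of $u_j$ weight $K_j$, and give $1/m$ weight one. We claim that $F_s$ is a polynomial of weighted degree at most $K$ in these variables, and that at $1/m=0$ it equals the output of the exact run continued from the same vectors. This is clear for $s=J-1$.

To pass from $s$ to $s-1$, note that $\hat u_s$ is an average of $m_s$ i.i.d. vectors, each of weighted degree at most $D_s$ in the earlier vectors. Expand a product of $k$ coordinates of $\hat u_s$, and group the terms by which sample indices coincide. A partition into $b$ blocks has the coefficient

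$$m_s(m_s-1)\cdots(m_s-b+1)/m_s^k.$$

This is a polynomial of degree at most $k$ in $1/m$, with constant term one if $b=k$ and zero otherwise. The expected product thus has weighted degree at most $k(D_s+1)\le kK_s$, and at $1/m=0$ it is the product of the expectations. This proves the claim.

Step 3 of the algorithm is Lagrange interpolation of $F_0$ at $1/m=0$. Hence $\mathbb E\hat\Phi=\Phi$.

*Moments.* For $u=(u_1,u_2,\dots)$ define

$$\Theta(u)=\max\big\{50\lambda,\ \max_j\|u_j\|^{1/K_j}\big\}.$$

Fix $s<J$ and $u=(u_1,\dots,u_{s-1})$. Write $\Theta=\Theta(u)$, $X=xQ_s[u]$ and $A=2(1+|Q_s|)\Theta^{D_s}$. For $l\ge1$ and unit $\theta$, Hölder's inequality and (A1) give

$$\|Q_s[u]\|_{4l}\le l^{D_s/2}|Q_s|\Theta^{D_s},\qquad \|\langle\theta,X\rangle\|_{2l}\le l^{(D_s+1)/2}A.\tag{8}$$

Take $l=4K/K_s\ge4$ and $A'=l^{(D_s+1)/2}A$. Since $l^{D_s+2}\le e^{2lK_s}=e^{8K}$, Lemma 1 applies by (7).

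Let $V$ be $\hat u_s$, possibly with one summand $X/m_s$ omitted. By (3) and (7),

$$\|V\|_{2l}\le\Theta^{D_s}+7A\sqrt{d/m_s}\le(50\lambda)^s(1+|Q_s|)\Theta^{D_s}\le\Theta^{K_s}.\tag{9}$$

Consequently,

$$\mathbb E\,\Theta(u,V)^{8K}\le2\,\Theta(u)^{8K}.\tag{10}$$

The first bound in (8) also holds for $s=J$, and gives $\|Q_J[u]\|_2\le\Theta(u)^K$. Iterating (10), we get $|F_s(u)|\le2^K\Theta(u)^K$ for every $s$ and $u$.

*Variance.* Fix $s<J$ and $u$ as above, and put $f=F_s(u,\cdot)$. Markov's inequality states that a polynomial of degree at most $K$, bounded by one on $[-1,1]$, has first and second derivatives bounded there by $K^2$ and $K^4$. Applying it along lines shows that the first and second directional derivatives of $f$ at a point $v$ are at most $(C\Theta(u,v))^K$.

Write $\hat u_s=V+X/m_s$, with $V$ independent of $X$. On the segment from $V$ to $\hat u_s$, the function $\Theta(u,\cdot)$ is largest at an endpoint. Apply Taylor's formula at $V$, using independence for the linear term and Cauchy–Schwarz for the remainder. With (10), this gives

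$$\|f(\hat u_s)-f(V)\|_2\le(C\Theta)^K\Big(\frac A{m_s}+\frac{dA'^2}{m_s^2}\Big)\le\frac{(C\Theta)^{3K}}{m_s}.$$

The last inequality uses (9) and $A'^2\le e^{8K}A^2$.

By the Efron–Stein inequality, the variance of $f(\hat u_s)$ is at most $m_s$ times the square of this quantity, that is, $(C\Theta)^{6K}/m_s$. The last batch has conditional variance at most $\Theta^{2K}/m_J$. Summing the expected conditional variances, and using (7) and (10), gives $\operatorname{Var}\hat\Phi_i\le(C\lambda)^{7K}/d$.

The absolute values of the interpolation coefficients sum to at most $(4K)^K/K!\le(4e)^K$. After enlarging $C$, the same variance bound therefore holds for $\hat\Phi$. It is at most $d^{-1/2}$ when $c_0$ is small. □

### 3.3. Accuracy of the coarse model

**Proposition 2.** *For all sufficiently small $h$, there are finitely many programs for (4) and (5), depending only on $h$, $\kappa$ and $B$, with the following property. Assume (A1)–(A4) with $r^\star\le h$. If the outputs of the score programs are estimated to within $h$, then step 1 of Algorithm 2 selects a $\beta$ with $\|v^\beta-w\|\le C\sqrt h$, where $C=C(\kappa,B)$.*

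*Proof.* We first record an approximation fact. Let $f(y,a,a')$ be bounded and Lipschitz in $(a,a')$, uniformly in $y$. Evaluate it at $a=\langle v,x\rangle$ and $a'=\langle v',x\rangle$, where $\|v\|,\|v'\|\le R$. Then polynomials of the form in Section 2.1 approximate it arbitrarily well in $L^2$, uniformly over $v$, $v'$, $d$ and all laws satisfying (A1).

Indeed, convolve $f$ in $a$ and $a'$ with a narrow normalized dilate of $\chi$. The result is uniformly close to $f$. By Bernstein's inequality $\int|\chi^{(k)}|\le4^k\int\chi$, its derivatives of order $k$ are bounded by $M^{k+1}$ for some $M$. Its Taylor remainder at zero has $L^2$ norm at most $M^{k+1}(2R\sqrt{2k})^k/k!$, which tends to zero.

*One candidate is good.* Take $R=6/h$, and consider the $1/h$-Lipschitz functions with values in $[-1,1]$. By the Arzelà–Ascoli theorem and the tail bound from (A1), they contain a finite list that approximates each of them to within $\kappa/8$ in the uniform $L^2$ sense above. This is our list of functions $\beta$.

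Replace $\psi(y-a)-\beta(a)$ by a polynomial with error at most $\kappa/8$, and write the resulting iteration as $v\leftarrow v+h\Gamma(v)$. Then $\|\Gamma(v)\|\le3$ for $\|v\|\le R$, so all iterates have norm at most $R$.

By (A3), the function $\beta^\star(a)=\mathbb E[1_{\mathsf R}\psi(y-a)]$ satisfies

$$\mathbb E[x\,\psi(\xi_v)1_{\mathsf R}]=\mathbb E[x\,\beta^\star(\langle v,x\rangle)].$$

For the $\beta$ that approximates $\beta^\star$, the vector $\Gamma(v)$ is therefore within $\kappa/2$ of $\mathbb E[x\psi(\xi_v)1_{\mathsf I\cup\mathsf S}]$.

Put $\Delta=w-v$ and $a=\langle\Delta,x\rangle$. On $\mathsf I$ we have $a\psi(\xi_v)\ge|a|-4h$, and on $\mathsf S$ we have $a\psi(\xi_v)\ge-|a|$. Thus (A4) gives $\langle\Delta,\Gamma(v)\rangle\ge\kappa\|\Delta\|/2-4h$, and

$$\|\Delta-h\Gamma(v)\|^2\le\|\Delta\|^2-h\kappa\|\Delta\|+17h^2.$$

The squared distance starts at no more than one, and it drops by at least $h^2$ whenever $\|\Delta\|\ge18h/\kappa$. Each step has length at most $3h$. Hence the final iterate $v$ satisfies $\|v-w\|\le21h/\kappa$.

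*The selected candidate is good.* Keep this $v$, and let $v'$ be any candidate. Put $b=|\langle v-v',x\rangle|$ and $\delta=\|v-v'\|$. Since $\|\xi_v1_{\mathsf I}\|_2\le Ch$,

$$\mathbb E[b\,\tau(\xi_v)]\ge\mathbb E[b1_{\mathsf I}]-C\delta\sqrt h.$$

In $\mathbb E[b\,\tau(\xi_{v'})]$, the structured outliers contribute at most $\mathbb E[b1_{\mathsf S}]$ and the random outliers at most $B\delta\sqrt h$. The inliers contribute at most $C\sqrt h$, because $\tau(\xi_{v'})>0$ forces $b\le\sqrt h+|\xi_v|$. For small $h$, (A4) now yields

$$\Psi(v,v')\ge\kappa\delta/2-C\sqrt h.\tag{11}$$

Truncating $b$ at a large constant and using the approximation fact gives score programs that are accurate to within $h$. By (11), all estimated scores of $v$ are at least $-C\sqrt h$. The selected candidate $v'$ therefore has $\Psi(v',v)\ge-C\sqrt h$. Antisymmetry and (11) give $\|v-v'\|\le C\sqrt h$. □

### 3.4. Inlier rate estimation

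Degrees multiply when polynomial approximations are composed. To control this growth, we expand separately in each correction $v_j$. Late corrections are costly, but they are small and need only a low degree.

The functions $\chi$, $\chi_1$ and $\chi_2$ are Fourier transforms of compactly supported integrable functions. Each therefore satisfies $\|\phi^{(k)}\|_\infty\le M^{k+1}$ for all $k\ge0$, with $M=M(\alpha)$.

**Lemma 2.** *Let $\phi$ be one of these functions, and let $0<\sigma\le1/2$. Let $v_0,\dots,v_t$ be vectors of a program, with costs $k_0<\dots<k_t$. Given $b_j>0$ with $N=\sum_j\sqrt{k_j}\,b_j\ge1$, put $L=\log_2((t+1)/\sigma^2)$. There is a polynomial $\tilde\phi$ in the variables $a_j=\langle v_j,x\rangle$, not depending on the law of the matches, such that*

$$\deg\tilde\phi+\log(1+|\tilde\phi|)\le C\Big(\frac{N^2}{\sigma^2}+L\sum_jk_j\Big).\tag{12}$$

*If (A1) holds and $\|v_j\|\le b_j$ for all $j$, then $\|\tilde\phi-\phi(\xi_v/\sigma)\|_2\le C\sigma^2$, where $v=\sum_jv_j$. Here $C=C(\alpha)$.*

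*Proof.* Put $c_j=\sqrt{k_j}\,b_j/(24N)$ and $n_j=\lceil L+2eM^2b_j^2/(c_j\sigma^2)\rceil$. Define

$$\tilde\phi=\sum_{\mu:\ \mu_j<n_j}\phi^{(|\mu|)}(y/\sigma)\prod_j\frac{(-a_j/\sigma)^{\mu_j}}{\mu_j!}.$$

Its degree is at most $D=\sum_jk_j(n_j-1)\le L\sum_jk_j+48eM^2N^2/\sigma^2$. Since $j\le k_j$, every index in the sum satisfies $1\le2^D\prod_j2^{-j\mu_j}$. The multinomial theorem then gives

$$|\tilde\phi|\le M2^D\sum_{k\ge0}\frac{(2M/\sigma)^k(4k)^{k/2}}{k!}\le2^De^{C/\sigma^2}.$$

This proves (12).

For the error, consider smooth functions with the norm $\sup_kM^{-k}\|f^{(k)}\|_\infty$. Translation by $-a_j/\sigma$ is an isometry of this space. By Taylor's theorem, it differs from the first $n_j$ terms of its Taylor series by an operator of norm at most

$$\gamma_j=(M|a_j|/\sigma)^{n_j}/n_j!.$$

Composing these operators over $j$ gives

$$|\tilde\phi-\phi(\xi_v/\sigma)|\le M\Big(\prod_j(1+\gamma_j)-1\Big).$$

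Put $z_j=|a_j|/b_j$. The inequalities $z^k\le(k/(2ec))^{k/2}e^{cz^2}$ and $k!\ge(k/e)^k$ imply

$$\gamma_j\le\Big(\frac{eM^2b_j^2}{2c_j\sigma^2n_j}\Big)^{n_j/2}e^{c_jz_j^2}\le2^{-L}e^{c_jz_j^2}.$$

The pointwise error is thus at most $2M\sigma^2\exp(\sum_jc_jz_j^2)$. By (A1), $\mathbb Ee^{z_j^2/12}\le2$. Since $\sum_jc_j=1/24$, convexity gives $\mathbb E\exp(2\sum_jc_jz_j^2)\le2$. □

We can now prove the main result.

**Theorem 1.** *Assume (A1)–(A4), and let $\alpha\in(0,1/2]$. For all $1\le n\le d$, there is an estimator based on $n$ matches and on $\kappa,B,r^\star,\alpha$ such that*

$$\mathbb E|\hat p-p^\star|\le C(\kappa,B,\alpha)\left(\sqrt{\frac{\log(2d/n)}{\log(2d)}}+(r^\star)^{1-\alpha}\right).$$

*Proof.* Run Algorithm 2 with $\sigma=C_0\varepsilon+(r^\star)^{1-\alpha}$. We choose $\bar\sigma$ first, then $h$, and then $C_0$. Unnamed constants $C$ below depend on none of these three.

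Take $h$ so small that Proposition 2 gives $\|v_0-w\|\le\bar\sigma^{3/2}$. We may assume $\sigma\le\bar\sigma$ and $r^\star\le h$, since otherwise the theorem holds with $\hat p=0$. Put

$$\rho_t=\sigma_t^{1+\alpha/2},\qquad \ell_t=\log(1/\sigma_t),\qquad b_0=2,\qquad b_{t+1}=2\rho_t.$$

These are the numbers $b_j$ used in Lemma 2. Our choices ensure that

$$\bar\sigma^{3/2}\le\rho_0,\qquad r^\star\le\bar\sigma^{\alpha/2}\rho_t,\qquad \sigma_t^{3/2}\le\bar\sigma^{3/32}\rho_{t+1}.\tag{13}$$

*Convergence.* Suppose that $\|v_0-w\|\le\rho_0$. We show by induction that $v=v_0+\dots+v_t$ satisfies $\|w-v\|\le\rho_t$. This also gives $\|v_j\|\le b_j$ for $j\le t$.

Write $\Delta=w-v$ and $a=\langle\Delta,x\rangle$, so that $\xi_v=\xi+a$. Let $H$ and $g$ be as in (6), at scale $\sigma_t$. By (A4), $\mathbb E[xx^\top1_{\mathsf I}]\succeq\kappa^2I$. Since $0\le\chi\le1$ and $1-\chi(z)\le z^2$,

$$(\kappa^2-C\sigma_t^\alpha)I\preceq H\preceq2I.$$

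The bound $\chi(z)\le16(1+|z|)^{-4}$ and assumption (A2) give, respectively,

$$\chi(\xi_v/\sigma_t)\le16\,\frac{(1+|a|/\sigma_t)^4}{(1+|\xi|/\sigma_t)^4},\qquad \mathbb E\frac{1_{\mathsf I^c}}{(1+|\xi|/\sigma_t)^2}\le B\sigma_t.\tag{14}$$

Now $g-H\Delta=\mathbb E[x\,\xi\,\chi(\xi_v/\sigma_t)]$. In any direction, the inliers contribute at most $r^\star$. By (14) and Cauchy–Schwarz, the outliers contribute at most $C\sigma_t^{3/2}$.

Lemma 2 replaces $H$ and $g$ by $\tilde H$ and $\tilde g$, which differ from them by at most $C\sigma_t^2$ in norm. For small $\bar\sigma$, the spectrum of $\tilde H$ lies in $[\kappa^2/2,3]$. After $k$ steps, the refinement $u$ therefore satisfies

$$\|u-\Delta\|\le(1-\kappa^2/6)^k\rho_t+2\kappa^{-2}\|\tilde g-\tilde H\Delta\|.$$

For $k=\lceil12\ell_t/\kappa^2\rceil$ this is at most $C(r^\star+\sigma_t^{3/2})$. By (13) it is at most $\rho_{t+1}$ when $\bar\sigma$ is small, which completes the induction.

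*The count.* Take $t=T$ and $i=\lceil1/\alpha\rceil$. The inliers lose at most

$$\mathbb E[1_{\mathsf I}(1-\chi_2(\xi_v/\sigma))]\le\mathbb E[1_{\mathsf I}(\xi_v/\sigma)^{2i}]\le C\sigma^{\alpha i}\le C\sigma.$$

The same moment bound gives $\mathbb P(|a|>\sigma)\le C\sigma$. Since $\chi_2\le\min\{1,i\chi\}$, (14) shows that the outliers add at most $C\sigma$. Together with Lemma 2, this gives $|\Phi-p^\star|\le C\sigma$.

*The cost.* Let $k_t$ be the cost of $v_t$ and $N_t=\sum_{j\le t}\sqrt{k_j}\,b_j$. Thus $N_0=2\sqrt{k_0}$. We claim that

$$N_t\le2N_0,\qquad \ell_t\sum_{j\le t}k_j\le N_0^2\sigma_t^{-2}.\tag{15}$$

Both bounds hold at $t=0$. Assume that they hold up to $t$. Since $\ell_t=(9/8)^t\ell_0$, we have $L\le C\ell_t$, and the right side of (12) is at most $CN_0^2\sigma_t^{-2}$.

A refinement step uses the polynomial $(\sigma_t\tilde\chi_1-a_{s-1}\tilde\chi)/3$, with the second term omitted in the first step. This is linear in the preceding iterate. Multiplication by one variable increases $|\tilde\chi|$ by a factor of at most $4\sqrt{1+\deg\tilde\chi}$. Also, the step number satisfies $s\le k_t+C\ell_t$. By (3), each step adds at most $CN_0^2\sigma_t^{-2}$ to the cost. Hence

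$$k_{t+1}\le C\ell_tN_0^2\sigma_t^{-2},\qquad N_{t+1}-N_t\le CN_0\sqrt{\ell_t}\,\sigma_t^{\alpha/2}.$$

For small $\bar\sigma$, we have $C\sum_t\sqrt{\ell_t}\,\sigma_t^{\alpha/2}\le1$ and $C\ell_t^2\sigma_t^{-2}\le\sigma_{t+1}^{-2}$. These give (15) at $t+1$. Neither condition involves $N_0$, so the order in which we chose the constants is legitimate.

Applying (12) once more to the final count shows that the program has cost at most $CN_0^2\sigma^{-2}$. This holds for every $\beta$, because costs do not depend on the law of the matches.

*Sampling error.* The number of programs, the values $N_0$ and the costs of the score programs are bounded in terms of $\kappa,B,\alpha$. For large $C_0$, every cost is therefore at most $c_0\varepsilon^{-2}$, and Proposition 1 applies.

By Chebyshev's inequality, the score estimates meet the hypothesis of Proposition 2 except with probability $O(d^{-1/2})$. The expected errors of the final estimates, summed over all $\beta$, are $O(d^{-1/4})$. Hence $\mathbb E|\hat p-p^\star|=O(\sigma+d^{-1/4})$. Since $d^{-1/4}=O(\varepsilon)$, the theorem follows. □

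## 4. Limits of Inlier Rate Estimation

In this section $x\sim N(0,I_d)$ and $r^\star=0$. In each construction, $w$ is uniform on the unit sphere and $y$ is drawn from a kernel $\mathcal K(dy\mid z)$, where $z=\langle w,x\rangle$. We write $\varphi$ for the standard normal density and $h_j$ for its orthonormal Hermite polynomials. We use Cramér's bound $|h_j(z)|\le2e^{z^2/4}$ and, for unit vectors $w,w'$, the identity

$$\mathbb E_x\big[h_i(\langle w,x\rangle)\,h_j(\langle w',x\rangle)\big]=1_{i=j}\langle w,w'\rangle^j.\tag{16}$$

**Lemma 3.** *Suppose that*

$$\varphi(z)\,dz\,(\mathcal K_0-\mathcal K_1)(dy\mid z)=\nu_y(dz)\,dy,$$

*where each signed measure $\nu_y$ annihilates the polynomials of degree at most $k$. Let $n'\le\theta d$, with $\theta<1$ fixed and $d$ large. Observe $n'$ matches from any fixed kernels, and one more from either $\mathcal K_0$ or $\mathcal K_1$. The two resulting laws have total variation distance at most*

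$$C_\theta\big(\mathbb E\min\{1,\rho+|U|\}^{2k+2}\big)^{1/4}.$$

*Here $\rho$ is the length of the projection of a uniform unit vector of $\mathbb R^d$ onto $\mathbb R^{n'}$, and $U$ is a coordinate of an independent uniform unit vector of $\mathbb R^{d-n'}$.*

*Proof.* Reveal also the values $z$ of the first $n'$ matches, and condition on these matches and values. The projection of $w$ onto the span of their source points is then known, and its orthogonal part has uniform direction. For a conditionally independent copy $w'$, the overlap $\omega=\langle w,w'\rangle$ has the unconditional law of $\rho^2+(1-\rho^2)U$.

Let $\nu_y^w$ be the signed measure on $\mathbb R^d$ that is $\nu_y$ along $w$ and standard Gaussian on $w^\perp$. Put $\zeta_j(y)=\int h_j\,d\nu_y$. Smooth $\nu_y$ by replacing $z$ with $tz+\sqrt{1-t^2}\,z'$, where $z'$ is standard normal and $0<t<1$. By Mehler's formula, its density relative to the Gaussian becomes $\sum_jt^j\zeta_j(y)h_j$.

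Average over $w$, bound the $L^1$ norm by the $L^2$ norm, and apply (16). Total variation is lower semicontinuous under weak limits, so letting $t\to1$ gives, conditionally,

$$\|\mathbb E_w\nu_y^w\|_{\rm TV}^2\le\sum_{j>k}\zeta_j(y)^2\,\mathbb E|\omega|^j.$$

Cramér's bound gives $\int\sup_j|\zeta_j(y)|\,dy\le4\,\mathbb Ee^{z^2/4}<6$. Integrating over $y$ and removing the conditioning bounds the required distance by

$$6\Big(\mathbb E\frac{|\omega|^{k+1}}{1-|\omega|}\Big)^{1/2}.$$

Finally, $1-|\omega|\ge(1-\rho^2)(1-U^2)/2$. The factors $1-\rho^2$ and $1-U^2$ are independent beta variables whose inverse second moments are bounded in terms of $\theta$. Cauchy–Schwarz completes the proof. □

### 4.1. The model and the inliers remain hidden

**Theorem 2.** *Let each match be an inlier with probability $p\in(0,1)$, and otherwise a random outlier with $y\sim N(0,1)$. Every estimator of the model has $\mathbb E\|\hat w-w\|^2\ge1-n/d$. Every rule for deciding whether a given match is an inlier errs with probability at least $\min\{p,1-p\}-C(n/d)^{1/4}$.*

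*Proof.* Given the data, the component of $w$ orthogonal to the source points has mean zero. Its expected squared length is $1-n/d$, which proves the first claim.

For the second, we may assume that $n\le d/2$ and that $d$ is large. The inlier and outlier kernels have the same $y$-marginal, so Lemma 3 applies with $k=0$. Since $\mathbb E(\rho+|U|)^2\le Cn/d$, the laws of the data given the two possible types of the match are within distance $C(n/d)^{1/4}$. □

These instances satisfy (A1)–(A4). With $n=\lfloor d/\log d\rfloor$, Theorem 1 estimates their rate consistently. Yet asymptotically no model estimate improves on $\hat w=0$, and no classification improves on a constant guess.

### 4.2. The error is optimal

**Theorem 3.** *Fix $p\in(0,1)$. For all sufficiently large $d$ and all $n\le d$, every estimator has $\mathbb E|\hat p-p^\star|\ge c(p)\,\varepsilon$ on some Gaussian instance that satisfies (A1)–(A4) with $r^\star=0$, $B=1$, $\kappa=p/2$ and $p^\star\in[p-\varepsilon,p]$.*

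*Proof.* We first construct a signed density $G(y\mid z)$ that imitates inliers up to degree $k\ge1$.

The functions $f(t)=P(t)e^{-t^2}$ with $\deg P\le k$ form the span of the first $k+1$ eigenfunctions of $-d^2/dt^2+4t^2$. Their eigenvalues are at most $4k+2$. Hence, with norms in $L^2(\mathbb R)$,

$$\sup f^2\le\|f\|\,\|f'\|\le\sqrt{4k+2}\,\|f\|^2.$$

The reproducing kernel $\Pi$ of this space therefore satisfies $|\Pi|\le\sqrt{4k+2}$.

For fixed $y$, the function $P(z)\varphi(z)e^{-(z-y)^2/2}$ belongs to this space in the variable $t=z-y/2$. Evaluating it at $z=y$ gives

$$\int P(z)\varphi(z)G_0(y\mid z)\,dz=P(y)\varphi(y),\qquad G_0(y\mid z)=e^{-(z-y)^2/2}\,\Pi(z-y/2,\,y/2).\tag{17}$$

Put

$$G(y\mid z)=G_0(y\mid z)+\Big(1-\int G_0(y'\mid z)\,dy'\Big)\varphi(y).$$

Integrating (17) over $y$ shows that the factor in parentheses is orthogonal to $P\varphi$. Thus $G$ also satisfies (17). Moreover,

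$$\int G(y\mid z)\,dy=1,\qquad |G(y\mid z)|\le C_1\sqrt k\,\big(\varphi(y-z)+\varphi(y)\big),$$

for an absolute constant $C_1\ge1$.

*The two instances.* Let $s=\min\{p,1-p\}/12$ and $\eta=s/(C_1\sqrt k)$. For $i=0,1$ define

$$\mathcal K_i=\underbrace{(p-i\eta)\,\delta_z}_{\mathsf I}+\underbrace{\big[s\varphi(y-z)+s\varphi(y)+i\eta G(y\mid z)\big]dy}_{\mathsf S}+\underbrace{(1-p-2s)\varphi(y)\,dy}_{\mathsf R}.$$

All three parts are nonnegative, and their masses do not depend on $z$. The total outlier density is at most $1/\sqrt{2\pi}$, so (A2) and (A3) hold with $B=1$. The left side of (A4) is at least $(p-4s)\sqrt{2/\pi}\ge p/2$. By (17), the pair satisfies the hypothesis of Lemma 3.

*They are indistinguishable.* Constants may now depend on $p$. Assume first that $n\ge\sqrt d$, and fix $\theta_1,\theta_2$ with $p+2s<\theta_1<\theta_2^2<1$. Reveal which matches are random outliers, and discard them. Except with probability $e^{-cn}$, at most $\theta_1n$ matches remain. Their normalized kernels still satisfy the hypothesis of Lemma 3.

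Switch the remaining matches from one kernel to the other, one at a time. By concentration on the sphere, $\rho+|U|\le\theta_2\sqrt{n/d}$ except with probability $Ce^{-cn}$. The total variation distance between the two samples is therefore at most

$$e^{-cn}+Cn\Big[\big(\theta_2\sqrt{n/d}\big)^{2k+2}+Ce^{-cn}\Big]^{1/4}.$$

For $k=\lceil C_2\varepsilon^{-2}\rceil$ with $C_2$ large, this tends to zero. The two rates differ by $\eta\in[c\varepsilon,\varepsilon]$, so every estimator has expected error at least $\eta/4$ on one of the kernels, for some $w$.

For $n<\sqrt d$, use the instances constructed for $\lceil\sqrt d\rceil$ matches, where $\varepsilon$ is already of constant order. □

### 4.3. Sharp thresholds

Let $q^\star=\mathbb P(\mathsf S)$, and let $\vartheta=p^\star/(p^\star+q^\star)$ be the share of inliers among the matches that are not random outliers. Call an instance *blind* if the type of a match is independent of $x$, as in the mixture model of [13]. Put $t_c=\sqrt{2\log2}$ and

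$$\vartheta_c=\begin{cases}1/2&\text{for blind instances},\\ \mathbb P(|z|\le t_c)=0.7609\ldots&\text{for general instances}.\end{cases}$$

**Theorem 4.** *Fix $p^\star>0$ and $q^\star\ge0$ with $p^\star+q^\star\le1$. In each of the two classes of Gaussian instances, the following hold.*

*(a) If $\vartheta>\vartheta_c$, then (A1)–(A3) imply (A4) with $\kappa=\kappa(p^\star,q^\star)>0$. Hence $o(d)$ matches suffice to estimate the rate consistently.*

*(b) If $\vartheta<\vartheta_c$, there is a kernel with these rates, satisfying (A1)–(A3) with $B=B(\vartheta)$, whose $n$ matches are within total variation distance $C\sqrt{n/d}$ of $n$ random outliers. The law of those random outliers does not depend on $p^\star$ or $q^\star$.*

*Proof.* (a) For blind instances, the left side of (A4) equals $(p^\star-q^\star)\sqrt{2/\pi}$. In general, $x$ is standard Gaussian given $\mathsf R^c$, and the worst choice of $\mathsf S$ takes the largest values of $|\langle\theta,x\rangle|$. If $\mathbb P(|z|\le t)=\vartheta$, we may therefore take

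$$\kappa=(p^\star+q^\star)\sqrt{2/\pi}\,\big(1-2e^{-t^2/2}\big),$$

which is positive for $t>t_c$.

(b) We construct kernels with $\mathbb E[z\mid y]=0$.

In the blind case, let $a=p^\star/q^\star<1$. Draw structured targets from $N(-az,1-a^2)$ and random targets from $N(0,1)$. Each type has a standard normal $y$-marginal, and $\mathbb E[z\mid y]=(p^\star-aq^\star)y=0$. We may take $B=(1-a^2)^{-1/2}$.

In the general case, first define a critical kernel. If $|z|\le t_c$, set $y=z$. Otherwise set $y=-\operatorname{sign}(z)Y$, where $Y$ is independent of $z$ and has density proportional to $y\varphi(y)$ on $[0,t_c]$. For $|y|<t_c$, the product of $\mathbb E[z\mid y]$ and the density of $y$ is

$$y\varphi(y)\Big(1-\frac{\varphi(t_c)}{\varphi(0)-\varphi(t_c)}\Big)=0.$$

Use this kernel with probability $p^\star/\vartheta_c<p^\star+q^\star$. Otherwise draw $y$ independently from its $y$-marginal. Label enough of the latter matches as structured to reach the rate $q^\star$. The marginal density is below one, and the outliers of the critical kernel have $|\xi|>1$, so $B=2$ suffices.

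In both cases put $\zeta_j(y)=\mathbb E[h_j(z)\mid y]$. Then $\zeta_1=0$ and $\mathbb E\zeta_j^2\le1$. After smoothing as in Lemma 3, the likelihood ratio of one match, relative to independent $x$ and $y$, is

$$1+\sum_{j\ge2}t^j\zeta_j(y)h_j(\langle w,x\rangle).$$

Let $\omega$ be the inner product of two independent uniform unit vectors. We may assume $n\le d/10$. By (16), the chi-squared divergence of the whole sample is at most

$$\mathbb E\Big(1+\frac{\omega^2}{1-|\omega|}\Big)^n-1\le\mathbb E(1-\omega^2)^{-2n}-1=\prod_{i=1}^{2n}\frac{d-2i}{d-1-2i}-1\le e^{4n/d}-1.$$

Total variation is at most the square root of this quantity. Letting $t\to1$ finishes the proof. □

In the instances of part (b), $w$ is the only linear model that fits a positive fraction of the distribution exactly. The rate is therefore well defined, and the obstacle is the sample size. In particular, three quarters of the matches can be exact inliers while $o(d)$ of them are indistinguishable from matches with no inliers at all.

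## 5. Discussion and Future Work

Under (A1)–(A4), the inlier rate can be learned from matches that reveal almost nothing about the model. This gives an information-theoretic basis to the order of estimation proposed in [13]. The results concern linear models with many degrees of freedom, and our constants are large. We make no practical claim for 2D homographies, and we do not analyze the volume statistic of [13].

Some dependence on the inlier noise is unavoidable. In the kernel $\mathcal K_0$ of Theorem 3, relabeling the structured outliers with $|\xi|\le r^\star\le1$ as inliers changes the rate by order $r^\star$ without changing the data. Whether $(r^\star)^{1-\alpha}$ can be replaced by $r^\star$ in Theorem 1 remains open. So do the exact thresholds for non-Gaussian source points, and the blind threshold when $B$ is fixed in advance.
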